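\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks,citecolor=blue,linkcolor=magenta]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\epsilon}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\DeclareMathOperator{\E}{\mathbf{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\GMT}{Gaussian-Mean-Testing}

\title{Gaussian Mean Testing Without Carbery--Wright}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In \emph{Gaussian mean testing}, one must decide from samples whether a
distribution on $\R^d$ is $\cN(0,I_d)$ or a Gaussian of arbitrary covariance
whose mean has norm at least $\eps$. Diakonikolas, Kane, and Pensia showed that
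thresholding the inner product of two sample means does this in linear time with
$O(\max(1,\sqrt d/\eps^2))$ samples. Their proof rests on the Carbery--Wright
anti-concentration inequality for polynomials. We prove the same theorem, for the
same tester, from first principles and with a smaller, explicit constant. In
place of the Carbery--Wright inequality, we compare the masses of three intervals
under a univariate Gaussian.
\end{abstract}

\section{Introduction}

Distribution testing asks how many samples it takes to check a hypothesis about
an unknown distribution. For structured families in high dimensions, the answer
can be far below the cost of learning the distribution. A classical example is a
Gaussian on $\R^d$ with identity covariance. Estimating its mean to Euclidean
error $\eps$ takes $\Theta(d/\eps^2)$ samples, whereas $\Theta(\sqrt d/\eps^2)$
are necessary and sufficient to tell a zero mean from one of norm at least
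$\eps$~\cite{IS03,DKS17}.

This note concerns the version studied in~\cite{CCKLW21,DKP22}, in which the
alternative may have any covariance, however large or degenerate.

\medskip
\noindent\fbox{\parbox{0.97\textwidth}{
\textbf{Problem:} \GMT

\smallskip
\textbf{Input:} A number $\eps>0$ and independent draws from a distribution $p$
on $\R^d$.

\smallskip
\textbf{Output:} An answer that, with probability at least $2/3$, is
\begin{itemize}
\item (Completeness) ``ACCEPT'', when $p=\cN(0,I_d)$;
\item (Soundness) ``REJECT'', when $p=\cN(\mu,\Sigma)$ with
$\|\mu\|_2\ge\eps$ and $\Sigma\succeq0$ arbitrary.
\end{itemize}
}}
\medskip

Canonne, Chen, Kamath, Levi, and Waingarten~\cite{CCKLW21} attained the optimal
sample size for $\eps\le1$ by a reduction to mean testing on the hypercube.
Diakonikolas, Kane, and Pensia~\cite{DKP22} then gave a direct linear-time tester
for all $\eps>0$. Theirs is the simplest earlier analysis we know, so we recall
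it first.

\paragraph{Approach of \cite{DKP22}}
The tester computes $Z=X^\top Y$, where $X$ and $Y$ are the averages of two
independent batches of $n$ samples, and accepts when $|Z|\le\sqrt{3d}/n$.
Completeness is a second moment calculation. The difficulty is soundness: although
$\E[Z]=\|\mu\|_2^2$, the variance of $Z$ can be arbitrarily large. To handle this,
\cite{DKP22} invokes the Carbery--Wright inequality~\cite{CW01}. It provides an
absolute constant $C_*$ such that, for every quadratic polynomial $q$ of a
standard Gaussian vector $G$ and every $\alpha>0$,
\begin{equation}\label{eq:cw}
\P\Big(|q(G)|\le\alpha\sqrt{\E[q(G)^2]}\Big)\le C_*\sqrt\alpha .
\end{equation}
Applying this to $Z$ gives soundness with $n=25C_*^2\sqrt d/\eps^2$. The
deduction is short, but~\eqref{eq:cw} is a substantial theorem, and it does all
the work of handling $\Sigma$.

Elementary proofs are known for a weaker form of the Carbery--Wright
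inequality~\cite{Lov10} and for nonnegative quadratics~\cite{TB23}. Each is a
paper of its own, and the second does not cover $Z$, which takes both signs. A
later analysis of the tester uses only Chebyshev's inequality~\cite{CGWY25}, but
in a setting where the covariance is bounded.

\paragraph{Our Result}
We give a self-contained proof of \cite[Theorem~1.1]{DKP22} that needs no
anti-concentration theorem for polynomials.

\begin{theorem}\label{thm:main}
For every $d\ge1$, every $\eps>0$, and every integer $n\ge44\sqrt d/\eps^2$,
Algorithm~\ref{alg:tester} is a correct tester for \GMT{} and runs in time
$O(nd)$. In particular, one may take
$n=\lceil44\sqrt d/\eps^2\rceil=\Theta(\max(1,\sqrt d/\eps^2))$.
\end{theorem}

The statistic and the threshold are exactly those of~\cite{DKP22}. Their choice
of $n$ is covered too, since any $C_*$ satisfying~\eqref{eq:cw} has
$25C_*^2>44$.\footnote{This is needed only to compare the two statements. Take
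$q(G)=G_1^2-a$ and $\alpha=a/\sqrt{3-2a+a^2}$, and let $a\downarrow0$. The left
side of~\eqref{eq:cw} is $\P(|G_1|\le\sqrt{2a})\sim2\sqrt{a/\pi}$, and
$\alpha\sim a/\sqrt3$. Hence $C_*^2\ge4\sqrt3/\pi>2$.}

\begin{algorithm}[h]
\caption{The tester of \cite{DKP22}}\label{alg:tester}
\begin{algorithmic}[1]
\Statex \textbf{Input:} Independent draws from $p$, and a batch size $n$.
\State Let $X$ be the average of $n$ draws, and $Y$ the average of $n$ further
draws.
\State Compute $Z=X^\top Y$.
\State \Return ``ACCEPT'' if $|Z|\le\sqrt{3d}/n$, and ``REJECT'' if not.
\end{algorithmic}
\end{algorithm}

\paragraph{Our Technique}
We pass from $\mu^\top\mu$ to $X^\top Y$ by replacing one copy of $\mu$ at a
time:
\[
\mu^\top\mu\quad\longrightarrow\quad\mu^\top Y\quad\longrightarrow\quad X^\top Y .
\]
Given what has already been drawn, each new term is a \emph{univariate} Gaussian
whose mean is the term before it. Whatever its variance, a univariate Gaussian is
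unlikely to be much smaller in absolute value than its mean. So each step is
likely to lose at most a constant factor. The argument follows only the means,
and $\Sigma$ never enters a calculation.

Both ingredients have precedents. The univariate fact is the principle behind
confidence intervals from a single observation~\cite{BM87,Ede90}. Exposing the
variables of a multilinear form one block at a time is a standard device in the
style of the Schwartz--Zippel lemma; see~\cite{Lov10,AFY26} for anti-concentration
proofs by induction on the degree. Kim and Ramdas~\cite{KR20} condition on one
batch to find the null distribution of a studentized version of $Z$. Our
contribution is the observation that the two ingredients together give soundness
for every covariance.

\begin{remark}\label{rem:general}
It is noted in \cite[Remark~1.2]{DKP22} that the tester extends to a tolerant
null hypothesis and to log-concave alternatives. This extension does not need the
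Carbery--Wright inequality either. With $n\ge600\sqrt d/\eps^2$ and threshold
$\eps^2/170$, the tester is correct with probability at least $2/3$ in both of the
following cases, where $\mu$ and $\Sigma$ are the mean and covariance of $p$:
\begin{enumerate}
\item (Completeness) $\|\mu\|_2\le\eps/25$ and the Frobenius norm
$\|\Sigma\|_{\mathrm F}$ is at most $\sqrt d$.
\item (Soundness) $\|\mu\|_2\ge\eps$ and $p$ is log-concave.
\end{enumerate}
The proof is in Appendix~\ref{app:general}. Theorem~\ref{thm:main} does not depend
on it.
\end{remark}

\section{Proof of Theorem~\ref{thm:main}}

\paragraph{Notation and Background}
We write $x_j$ for the $j$th coordinate of a vector $x$. Constants count as
Gaussians of variance zero, so every linear function of a Gaussian vector is a
univariate Gaussian.

\begin{fact}\label{fact:three}
Every univariate Gaussian $W$ satisfies
$\P\big(|W|<\tfrac15\lvert\E[W]\rvert\big)\le\tfrac16$.
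\end{fact}

\begin{proof}
If the mean or the variance is zero, so is the probability. Otherwise, multiply
$W$ by $5/\E[W]$, so that the mean is $5$ and the event is $W\in(-1,1)$. The
intervals $(-1,1)$, $(1,3)$, $(3,5)$ lie to the left of the mean, so their total
mass is at most $1/2$. The density is increasing there, so the first interval is
the lightest of the three and has mass at most $1/6$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Two averages and one inner product take time $O(nd)$. When $p=\cN(\mu,\Sigma)$,
the vectors $X$ and $Y$ are independent, each with law $\cN(\mu,\Sigma/n)$.

\paragraph{Completeness}
If $\mu=0$ and $\Sigma=I_d$, then
\begin{equation}\label{eq:moment}
\E[Z^2]=\sum_{j,k=1}^d\E[X_jX_k]\,\E[Y_jY_k]=\frac d{n^2},
\end{equation}
so Markov's inequality gives $\P(Z^2>3d/n^2)\le1/3$.

\paragraph{Soundness}
Let $\|\mu\|_2\ge\eps$. Conditionally on $Y$, the variable $X^\top Y$ is Gaussian
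with mean $\mu^\top Y$. In turn, $\mu^\top Y$ is Gaussian with mean $\|\mu\|_2^2$.
By Fact~\ref{fact:three}, each of the two inequalities
\begin{equation}\label{eq:chain}
|X^\top Y|\;\ge\;\frac{|\mu^\top Y|}{5}\;\ge\;\frac{\|\mu\|_2^2}{25}
\end{equation}
fails with probability at most $1/6$. With probability at least $2/3$ both hold.
Then $|Z|\ge\eps^2/25\ge1.76\sqrt d/n>\sqrt{3d}/n$, and the tester rejects.
\end{proof}

\appendix

\section{Proof of Remark~\ref{rem:general}}\label{app:general}

\paragraph{Completeness}
The first equality in~\eqref{eq:moment} uses only independence. It gives
\[
\sqrt{\E[Z^2]}=\big\|\mu\mu^\top+\Sigma/n\big\|_{\mathrm F}
\le\frac{\eps^2}{625}+\frac{\eps^2}{600}<\frac{\eps^2}{300}.
\]
By Markov's inequality, $\P(|Z|>\eps^2/170)\le(170/300)^2<1/3$.

\paragraph{Soundness}
We use the standard fact that a linear function of independent log-concave vectors
is either constant or has a log-concave density~\cite{Pre73,Bor75}. We claim that
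Fact~\ref{fact:three} holds for any such variable $W$, with $13$ in place of $5$.
As before, we may assume that $W$ has a density $f$ and that $\E[W]=13$.
Log-concavity gives $f(x)f(x+s+t)\le f(x+s)f(x+t)$ for all $s,t\ge0$. Integrating
over $s$ and $t$ yields the second inequality in
\[
f(x)\,(13-x)\le f(x)\,\E[\max(W-x,0)]\le\P(W\ge x)^2\le1 .
\]
Thus $f\le1/12$ on $(-1,1)$, and $\P(|W|<1)\le1/6$ as claimed. The two steps
of~\eqref{eq:chain} now give $|Z|\ge\|\mu\|_2^2/169>\eps^2/170$ with probability at
least $2/3$. \qed

\end{document}
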